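# Limit processes associated with Fréchet means of heavy-tailed samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scaling limits, under scalar normalisation, of the sample Fréchet means of i.i.d. random variables on a Hadamard manifold. No moment is assumed. If the first moment is infinite, we require the directions of distant observations to have a limit law, in an averaged sense, whose mean Busemann function is proper with positive definite Hessian. We show that a non-constant limit can exist only if the data, mapped to a tangent space, lie in the domain of attraction of a stable law of some index $\alpha$. For $\alpha\ge1$ this is also sufficient, and the limit process is a stable Lévy process. For $\alpha<1$ no stable limit occurs. Instead, the unscaled means converge to the barycentre of a Poisson configuration on the ideal boundary, and this barycentre is at infinity with probability strictly between 0 and 1. We find the rescaled limit for $\alpha<1$ in three cases: curvature bounded above by a negative constant, with non-atomic limiting directions; irreducible symmetric spaces, with absolutely continuous limiting directions; and any Hadamard manifold, with direction independent of distance. In the first case the escape probability is $\sin(\pi\alpha)/(\pi\alpha)$. In the second, the escape distance is given by a problem of Horn type.

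## 1. Introduction

Covariance matrices and hyperbolic embeddings of networks are examples of data on Hadamard manifolds, the complete simply connected manifolds of non-positive curvature. On such a manifold $\mathbf M$, with distance $\rho$, the standard average of $X_1,\dots,X_k$ is the sample Fréchet mean
$$\mu_k=\arg\min_{x\in\mathbf M}\sum_{i=1}^k\rho(x,X_i)^2 .$$
Strong laws for Fréchet means go back to [24], and central limit theorems on manifolds are given in [1] and [14]. Non-Gaussian limits are known to arise from degenerate Fréchet functions [7, 19] and from singularities of the space [18]. These distributional results all concern data with at least a second moment. Without a first moment, Lee and Jung [17] obtained a weak law for symmetric distributions on non-compact symmetric spaces, under the Kolmogorov–Feller tail condition.

For Euclidean means the theory is complete: the possible limits are the stable laws, their domains of attraction are known, and the paths converge to stable Lévy processes. Le [16] carried the Brownian part of this theory to manifolds. She assumed a moment of order $2+\delta$ and conditions on the Hessian $H_{x,y}$ of $\frac12\rho(\cdot,y)^2$ at $x$. With $\mu$ the population mean, she showed that $n^{-1/2}[nt]\exp_\mu^{-1}(\mu_{[nt]})$ converges to a linear image of Brownian motion. Her proof rests on the relation, from [14],
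$$\Big(\sum_{i\le k}H_{\mu,X_i}\Big)\exp_\mu^{-1}(\mu_k)\approx\sum_{i\le k}\exp_\mu^{-1}(X_i).$$
In negative curvature $H_{\mu,X}$ grows linearly with $\rho(\mu,X)$, so the sample Fréchet mean is a self-normalised sum. With light tails this only reduces the variance; cf. [20]. With heavy tails it raises three questions. Which distributions have a limit theorem for their Fréchet means? Are the limits still stable? If not, what replaces the stable processes?

We work under one condition, (C) in Section 4, which is automatic when the first moment is finite. Otherwise it asks that the directions of distant observations have an averaged limit law $\sigma$ whose mean Busemann function is proper with positive definite Hessian. In both cases it determines a centre $m\in\mathbf M$. We prove that a non-constant limit, under any centring and scalar normalisation, forces $\exp_m^{-1}(X_1)$ into a stable domain of attraction. If the index is $\alpha\ge1$, the converse holds and the limit is a stable Lévy process. At $\alpha=1$, with infinite first moment, curvature changes the rate.

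For $\alpha<1$ the Euclidean picture fails. The sample mean stays bounded with positive limiting probability, so no limit is stable. Otherwise it escapes to infinity. In the three cases listed in the abstract, we show that the rescaled path converges to the vector of steepest descent at infinity of a Poisson sum of Busemann functions. In those cases, therefore, the domain of attraction condition is necessary and sufficient for every $\alpha$.

Several ingredients come from elsewhere. Barycentres of measures at infinity originate with Douady and Earle [5]. Their slopes, stability and steepest directions were studied by Kapovich, Leeb and Millson [13], and the link between generic flags and Horn's problem is due to Klyachko [15]. The role of the largest term when $\alpha<1$ goes back to Darling [4]. Escape of the Fréchet mean under a single distant contamination appears in [11].

Section 2 develops the deterministic geometry, and Section 3 treats $\alpha<1$. Section 4 proves necessity and assembles the main result.

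## 2. Auxiliary convex functions

Let $\mathbf M$ be a Hadamard manifold of dimension $d\ge2$ with base point $o$, and let $\overline{\mathbf M}=\mathbf M\cup\partial\mathbf M$ be its visual compactification. We identify $\partial\mathbf M$ with the unit sphere of the tangent space $\tau_o(\mathbf M)$. Let $b_\xi$ be the Busemann function of $\xi\in\partial\mathbf M$, with $b_\xi(o)=0$. Recall that $\exp_x^{-1}$ is 1-Lipschitz and that $H_{x,y}\ge I$; see [3, 6] for background.

Put $w(y)=1+\rho(o,y)$ and
$$\varphi_y(x)=\frac{\rho(x,y)^2-\rho(o,y)^2}{2w(y)}\quad(y\in\mathbf M),\qquad \varphi_\xi=b_\xi\quad(\xi\in\partial\mathbf M).$$
For a finite measure $\Lambda$ on $\overline{\mathbf M}$, define the convex function $B_\Lambda=\int\varphi_y\,\Lambda(dy)$. The Fréchet mean of $x_1,\dots,x_k$ is the minimiser of $B_\Lambda$ when $\Lambda$ is any positive multiple of $\sum w(x_i)\delta_{x_i}$.

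**Lemma 1.** *The map $y\mapsto\varphi_y$ is continuous from $\overline{\mathbf M}$ to $C^2_{\rm loc}(\mathbf M)$. Hence $B_{\Lambda_n}\to B_\Lambda$ in $C^2_{\rm loc}$ whenever $\Lambda_n\to\Lambda$ weakly. In that situation let $x_n$ minimise $B_{\Lambda_n}$. If $B_\Lambda$ has exactly one minimiser, then $x_n$ converges to it. If it has none, then $\rho(o,x_n)\to\infty$.*

*Proof.* For $y\in\mathbf M$ put $b_y=\rho(\cdot,y)-\rho(o,y)$, so that $\varphi_y=(\rho(o,y)b_y+b_y^2/2)/w(y)$. It suffices to show that $b_y$ and its first two derivatives extend continuously to $y\in\partial\mathbf M$, jointly with $x$. This is standard for $b_y(x)$ and for its gradient $-u$, where $u$ is the unit vector at $x$ pointing to $y$.

For the Hessian we follow [10]. It equals $Q_r(u)$ with $r=\rho(x,y)$. Here $Q_r(u)e=-J_r'(0)$, where $J_r$ is the Jacobi field along the geodesic in direction $u$ with $J_r(0)=e-\langle e,u\rangle u$ and $J_r(r)=0$. Norms of Jacobi fields are convex, so for $s\ge r$,
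$$|J_s'(0)-J_r'(0)|\le|J_s(r)|/r\le|e|/r.$$
Thus the continuous maps $Q_r$ converge uniformly on the unit tangent bundle, as required.

If $B_\Lambda$ has a unique minimiser $x$, then for large $n$ the function $B_{\Lambda_n}$ exceeds $B_{\Lambda_n}(x)$ on any given sphere about $x$. By convexity $x_n$ lies inside that sphere. Finally, any limit point of $x_n$ in $\mathbf M$ minimises $B_\Lambda$. ∎

**Lemma 2.** *Let $\mu$ be the Fréchet mean of $x_i=\exp_o(R_i\theta_i)$, $1\le i\le k$, where $R_i\ge0$ and $\theta_i\in\partial\mathbf M$. Then, for every $j$,*
$$|k\exp_o^{-1}(\mu)-R_j\theta_j|\le\sum_{i\ne j}R_i,\tag{1}$$
*and*
$$k\rho(o,\mu)\ge\Big|\sum_iR_i\operatorname{grad}b_{\theta_i}(\mu)\Big|.\tag{2}$$

*Proof.* Replacing every $x_i$, $i\ne j$, by $o$ gives a sample with mean $\exp_o(R_j\theta_j/k)$. The mean is 1-Lipschitz for the Wasserstein distance of order one [23, Theorem 6.3]. This gives (1).

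Let $x_i'$ be the point at distance $R_i$ along the ray from $\mu$ to $\theta_i$. Then $\exp_\mu^{-1}(x_i')=-R_i\operatorname{grad}b_{\theta_i}(\mu)$. The distance between asymptotic rays is non-increasing, so $\rho(x_i,x_i')\le\rho(o,\mu)$. Since $\sum\exp_\mu^{-1}(x_i)=0$, (2) follows. ∎

For $u,\xi\in\partial\mathbf M$, the cosine of the Tits angle is
$$\langle u,\xi\rangle_\infty=\lim_{s\to\infty}-b_\xi(\exp_o(su))/s.$$
By convexity the limit is decreasing. Hence $\langle u,\xi\rangle_\infty$ is upper semicontinuous and at most $\langle u,\xi\rangle$. For $\Lambda$ carried by $\partial\mathbf M$, put
$$D(\Lambda)=\max_{u\in\partial\mathbf M}\int\langle u,\xi\rangle_\infty\,\Lambda(d\xi).\tag{3}$$
This is the greatest asymptotic rate of decrease of $B_\Lambda$ along a ray; cf. [13].

The functional $D$ is positively homogeneous, subadditive, 1-Lipschitz in total variation and weakly upper semicontinuous. Convexity gives
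$$|\operatorname{grad}B_\Lambda(x)|\ge D(\Lambda)\qquad(x\in\mathbf M).\tag{4}$$
Also, $B_\Lambda$ is proper, meaning that it tends to $+\infty$ at infinity, exactly when $D(\Lambda)<0$. This is because an unbounded closed convex set containing $o$ contains a ray from $o$.

If $D=D(\Lambda)>0$, the maximiser $u(\Lambda)$ in (3) is unique. Indeed, suppose that $u\ne u'$ are maximisers, and let $x_s$ be the midpoint of $\exp_o(su)$ and $\exp_o(su')$. Then $B_\Lambda(x_s)\le-Ds$, while $\rho(o,x_s)\le\kappa s$ for some fixed $\kappa\in(0,1)$. Any limiting direction of $x_s$ therefore gives a value at least $D/\kappa$ in (3), a contradiction. We may thus define
$$\Psi(\Lambda)=D(\Lambda)\,u(\Lambda)\ \text{ if }D(\Lambda)>0,\qquad\Psi(\Lambda)=0\ \text{ otherwise}.$$
By uniqueness and upper semicontinuity, $\Psi$ is continuous in total variation.

**Lemma 3.** *Let $\mu^n$ be the Fréchet mean of $x^n_1,\dots,x^n_{k_n}$. Suppose that $k_n/a_n\to0$, and that $\Lambda^n=a_n^{-1}\sum_iw(x_i^n)\delta_{x_i^n}$ converges weakly to a measure $\Lambda$ on $\partial\mathbf M$. Put $z_n=(k_n/a_n)\exp_o^{-1}(\mu^n)$. If $\liminf|z_n|\ge D(\Lambda)$, then $z_n\to\Psi(\Lambda)$.*

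*Proof.* The sequence $z_n$ is bounded, by (1). Suppose that $z_n\to z\ne0$ along a subsequence. Then $\rho_n=\rho(o,\mu^n)\to\infty$ and $u_n=z_n/|z_n|\to u=z/|z|$. The function $g_n(s)=B_{\Lambda^n}(\exp_o(su_n))$ satisfies $g_n''\ge k_n/a_n$ and $g_n'(\rho_n)=0$. So, for fixed $s$ and large $n$,
$$-g_n'(s)\ge(k_n/a_n)(\rho_n-s).$$
Let $n\to\infty$, using Lemma 1, and then let $s\to\infty$. We obtain
$$|z|\le\int\langle u,\xi\rangle_\infty\,\Lambda(d\xi)\le D(\Lambda).$$
If $D(\Lambda)\le0$, this excludes non-zero limit points. If $D(\Lambda)>0$, the hypothesis excludes the limit point 0 and forces equality throughout, so $z=\Psi(\Lambda)$. ∎

Call a probability measure $\sigma$ on $\overline{\mathbf M}$ *regular* if $B_\sigma$ is proper and its Hessian is positive definite everywhere. For $\sigma$ on $\partial\mathbf M$ we single out two cases.

**(a)** The sectional curvature is bounded above by a negative constant, and $\sigma$ has no atoms.

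**(b)** $\mathbf M=G/K$ is an irreducible symmetric space of non-compact type, and $\sigma$ is absolutely continuous with respect to some $K$-invariant probability measure on $\partial\mathbf M$. Here $G$ is the identity component of the isometry group and $K$ is the stabiliser of $o$.

In case (b) the orbits of $G$ in $\partial\mathbf M$ coincide with those of $K$ and are connected flag manifolds [6, 13]. In particular, the condition does not depend on $o$. For a summable sequence of vectors $z_j\in\tau_o(\mathbf M)$, put
$$h((z_j))=\min_{g_j\in K}\Big|\sum_jg_jz_j\Big|.$$
This function is 1-Lipschitz for the $\ell^1$ norm. Moving $x$ to $o$ by an element of $G$ shows that
$$\Big|\sum_j\omega_j\operatorname{grad}b_{\xi_j}(x)\Big|\ge h((\omega_j\xi_j))\qquad(x\in\mathbf M,\ \omega_j\ge0).\tag{5}$$

**Lemma 4.** *In cases (a) and (b), $\sigma$ is regular. Let $\xi_1,\xi_2,\dots$ be independent with law $\sigma$. Almost surely, for all summable $\omega_j\ge0$, the measure $\Lambda=\sum\omega_j\delta_{\xi_j}$ satisfies*
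$$D(\Lambda)=2\max_j\omega_j-\sum_j\omega_j\ \text{ in case (a)},\qquad D(\Lambda)\le h((\omega_j\xi_j))\ \text{ in case (b)}.$$

*Proof.* In case (a), $\langle u,\xi\rangle_\infty=-1$ whenever $u\ne\xi$. This gives $D(\sigma)=-1$ and, as the $\xi_j$ are distinct, the stated formula. By Hessian comparison, $\operatorname{Hess}b_\xi$ is positive definite on the orthogonal complement of $\operatorname{grad}b_\xi$. Hence $\operatorname{Hess}B_\sigma>0$.

In case (b), let $O$ be an orbit and $\sigma_O$ its $K$-invariant probability measure. The form $\operatorname{Hess}_ob_\xi$ is non-zero, because its eigenvalues include the absolute values of the roots at $\xi$. By irreducibility, its average over $O$ is a positive multiple of the identity. So, for $e\ne0$, the non-negative real-analytic function $\xi\mapsto\operatorname{Hess}_ob_\xi(e,e)$ is positive almost everywhere on $O$. The same argument applies at every point of $\mathbf M$. A $K$-invariant measure is a mixture of the $\sigma_O$, so $\operatorname{Hess}B_\sigma>0$.

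The function $B_{\sigma_O}$ has a strict minimum at $o$, so $\int\langle u,\xi\rangle_\infty\,\sigma_O(d\xi)<0$ for every $u$. By the Bruhat decomposition, the stabiliser of $u$ in $G$ has an orbit of full measure in $O$. Thus $\langle u,\cdot\rangle_\infty$ is almost everywhere equal to a negative constant on $O$. It follows that $D(\sigma)<0$.

For the last inequality, continuity reduces us to finitely many fixed rational weights $\omega_1,\dots,\omega_N$. It then suffices to prove it almost everywhere on each product of orbits $O_1\times\dots\times O_N$. On such a product $h$ is constant. Suppose that $D>h$ on a set of positive measure.

The function $\langle\cdot,\xi\rangle_\infty$ is Lipschitz for the Tits metric. By moving $u$ within a Weyl chamber, we may therefore restrict it to a fixed countable family of orbits without changing the supremum in (3). So there are an orbit $O$ and rationals $\gamma_j$, with $\sum\omega_j\gamma_j>h$, such that
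$$\text{there is }u\in O\text{ with }\langle u,\xi_j\rangle_\infty\ge\gamma_j\text{ for all }j\tag{6}$$
holds on a set of positive measure.

Embed $\mathbf M$ totally geodesically in the symmetric space of the complexified group $\tilde G$. This preserves Tits angles. The $\tilde G$-orbits $\tilde O\supset O$ and $\tilde O_j\supset O_j$ are complex flag varieties. The set
$$\{(u,\xi)\in\tilde O\times\tilde O_j:\langle u,\xi\rangle_\infty\ge\gamma_j\}$$
is closed and, by the Bruhat decomposition, is a finite union of $\tilde G$-orbits. Being closed and constructible, it is Zariski closed. Since $\tilde O$ is projective, the configurations satisfying (6) with $\tilde O$ in place of $O$ form a Zariski closed subset of $\prod\tilde O_j$.

This subset meets the connected real-analytic manifold $\prod O_j$ in a set of positive measure, and so contains it. In particular it contains a configuration $(\xi_j')$ attaining the minimum $h$. For the corresponding unit vector $u$,
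$$h=\Big|\sum\omega_j\xi_j'\Big|\ge\sum\omega_j\langle u,\xi_j'\rangle\ge\sum\omega_j\gamma_j>h,$$
a contradiction. ∎

## 3. An auxiliary process of measures at infinity

Fix $\alpha\in(0,1)$ and a probability measure $\sigma$ on $\partial\mathbf M$. Let $\{(t_j,\omega_j,\xi_j)\}$ be a Poisson process on $(0,\infty)^2\times\partial\mathbf M$ with intensity $dt\,\alpha\omega^{-\alpha-1}d\omega\,\sigma(d\xi)$, and put
$$\Lambda_t=\sum_{t_j\le t}\omega_j\delta_{\xi_j}.$$
The total mass $|\Lambda_t|$ is a driftless stable subordinator. The minimiser of $B_\Lambda$ can be discontinuous where $D(\Lambda)=0$, so we first show that the whole path avoids this set.

**Lemma 5.** *Let $\sigma$ be regular. Almost surely, for every $t>0$ and $\Lambda\in\{\Lambda_t,\Lambda_{t-}\}$, we have $\operatorname{Hess}B_\Lambda>0$ and $D(\Lambda)\ne0$. Moreover,*
$$\frac{\sin\pi\alpha}{\pi\alpha}\le\mathrm P(D(\Lambda_t)>0)<1,\tag{7}$$
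*with equality on the left in case (a).*

*Proof.* Almost surely all these measures have the same support as $\sigma$. Since $\operatorname{Hess}b_\xi$ is non-negative and continuous in $\xi$, their Hessians are positive definite.

Fix $0<\delta<T$. List the points with $t_j\le\delta$ so that $\omega_1>\omega_2>\cdots$. Their directions are i.i.d. with law $\sigma$ and are independent of the masses. By the strong law and the upper semicontinuity of $D$, there is a first $N$ for which $\Gamma=\sum_{j\le N}\delta_{\xi_j}$ has $D(\Gamma)<0$.

Condition on the directions, the masses $\omega_j$ for $j>N$, the differences $\omega_j-\omega_N$ for $j<N$, and the process after time $\delta$. Then $\omega_N$ has a conditional density. For $t\ge\delta$ we have $\Lambda_t=\Lambda_t'+\omega_N\Gamma$, where the non-negative measure $\Lambda_t'$ is determined by the conditioning.

By subadditivity, $s\mapsto D(\Lambda'+s\Gamma)$ decreases at rate at least $|D(\Gamma)|$. Hence
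$$s(\Lambda')=\inf\{s\ge0:D(\Lambda'+s\Gamma)\le0\}$$
is Lipschitz in total variation. Moreover $D(\Lambda_t)=0$ implies $\omega_N=s(\Lambda_t')$, and likewise for left limits.

The total mass maps $\{\Lambda'_t,\Lambda'_{t-}:\delta<t\le T\}$ isometrically into the closed range of an increasing pure-jump function. That range is Lebesgue null. The image of this set of measures under $s(\cdot)$ is therefore null, and $\omega_N$ almost surely avoids it. Now let $\delta\downarrow0$ and $T\uparrow\infty$.

By scaling, it suffices to prove (7) for $t=1$; rank the masses as above with $\delta=1$. Taking $u=\xi_1$ in (3) gives $D(\Lambda_1)\ge2\omega_1-|\Lambda_1|$, with equality in case (a). At most one mass exceeds the sum of the others, so Mecke's formula gives
$$\mathrm P(2\omega_1-|\Lambda_1|>x)=\mathrm E[(x+|\Lambda_1|)^{-\alpha}],\qquad x\ge0.\tag{8}$$
At $x=0$ this equals
$$\frac1{\Gamma(\alpha)}\int_0^\infty\lambda^{\alpha-1}e^{-\Gamma(1-\alpha)\lambda^\alpha}d\lambda=\frac{\sin\pi\alpha}{\pi\alpha}.$$

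For the upper bound, choose a deterministic $N$ such that $D(\sum_{j\le N}\delta_{\xi_j})<0$ with positive probability. The sequence $(\omega_j/\omega_1)$ is independent of the directions. Its support in $\ell^1$ contains the sequence of $N$ ones followed by zeros. Since $D$ is Lipschitz, $\mathrm P(D(\Lambda_1)<0)>0$. ∎

For these measures, let $\beta(\Lambda)$ be the unique minimiser of $B_\Lambda$ if $D(\Lambda)<0$, and let $\beta(\Lambda)=\infty$ if $D(\Lambda)>0$. Thus $\beta$ takes values in the one-point compactification $\mathbf M\cup\{\infty\}$.

From now on $X_1,X_2,\dots$ are i.i.d. on $\mathbf M$, with sample Fréchet means $\mu_k$ and $\mu_0=o$. Write $Y_i=w(X_i)$ and $Y=Y_1$. Path spaces $\mathbb D$ carry the Skorokhod $J_1$ topology. We add a third case, which places no further restriction on $\mathbf M$.

**(c)** For some $p\in\mathbf M$, $X_1=\exp_p(R\theta)$, where $R\ge0$ and the unit vector $\theta$ are independent.

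**Proposition.** *Suppose that $\mathrm P(Y>r)$ is regularly varying with index $-\alpha$, where $0<\alpha<1$. Suppose also that the law of $X_1$ given $Y>r$ converges, as $r\to\infty$, to a regular measure $\sigma$. Choose $a_n$ with $n\mathrm P(Y>a_n)\to1$. Then*
$$\mu_{[nt]}\Rightarrow\beta(\Lambda_t)\quad\text{in }\mathbb D((0,\infty),\mathbf M\cup\{\infty\}).\tag{9}$$
*If in addition (a), (b) or (c) holds, then, jointly with (9),*
$$\frac{[nt]}{a_n}\exp_o^{-1}(\mu_{[nt]})\Rightarrow\Psi(\Lambda_t)\quad\text{in }\mathbb D((0,\infty),\tau_o(\mathbf M)).\tag{10}$$
*In case (a), $\Psi(\Lambda_t)$ points to the heaviest atom of $\Lambda_t$ and has length $(2\max_{t_j\le t}\omega_j-|\Lambda_t|)^+$. In case (b),*
$$|\Psi(\Lambda_t)|=\min_{g_j\in K}\Big|\sum_{t_j\le t}\omega_jg_j\xi_j\Big|.\tag{11}$$

*Proof.* Note that $n/a_n\to0$. A change of base point therefore alters the length in (10) by $o(1)$, and it does not alter limits in $\partial\mathbf M$. So in case (c) we may take $o=p$.

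Fix $T$. Rank the triples $(i/n,Y_i/a_n,X_i)$, $i\le nT$, by decreasing second coordinate, and call them $(t_j^n,\omega_j^n,X_j^n)$, padding with zero masses. Rank the Poisson points with $t_j\le T$ in the same way.

The point process convergence for regularly varying samples [21, Chapter 6] gives coordinatewise convergence in law. By Karamata's theorem,
$$na_n^{-1}\mathrm E[Y;Y\le\varepsilon a_n]\to\frac{\alpha\varepsilon^{1-\alpha}}{1-\alpha},$$
so the masses converge in law in $\ell^1$. By Skorokhod's representation we may assume that, almost surely,
$$t_j^n\to t_j,\qquad X_j^n\to\xi_j,\qquad\sum_j|\omega_j^n-\omega_j|\to0.$$
Write $X_j^n=\exp_o(R^n_j\theta_j^n)$. In case (c) the ranked directions are i.i.d. and independent of the times and masses, so we may also arrange that $\theta_j^n=\xi_j$.

The $t_j$ are distinct. Hence there are $J_n\to\infty$ and increasing homeomorphisms $\lambda_n$ of $[0,T]$, converging uniformly to the identity, with $\lambda_n(t_j)=t_j^n$ for $j\le J_n$. We prove that, after these time changes, the convergence is locally uniform on $(0,T]$.

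By passing to subsequences, it suffices to consider times $s_n\to t>0$ with either all $s_n\ge t$ or all $s_n<t$. Put $\Lambda=\Lambda_t$ or $\Lambda=\Lambda_{t-}$ accordingly, and let $I$ index the atoms of $\Lambda$. Since $\Lambda_{s_n}\to\Lambda$ in total variation, $\Psi(\Lambda_{s_n})\to\Psi(\Lambda)$. By Lemmas 1 and 5, also $\beta(\Lambda_{s_n})\to\beta(\Lambda)$.

Put $k_n=[n\lambda_n(s_n)]$, and let $I_n$ be the set of ranks of the first $k_n$ observations. The indicator of $I_n$ converges pointwise to that of $I$. Therefore
$$a_n^{-1}\sum_{i\le k_n}Y_i\delta_{X_i}\to\Lambda\ \text{ weakly},\qquad \big(1_{I_n}(j)R_j^n\theta_j^n/a_n\big)\to\big(1_I(j)\omega_j\xi_j\big)\ \text{ in }\ell^1 .$$
Lemmas 1 and 5 give $\mu_{k_n}\to\beta(\Lambda)$, which proves (9).

For (10), by Lemma 3 we need only show that
$$\liminf k_n\rho(o,\mu_{k_n})/a_n\ge D(\Lambda).$$
We apply (2) in each case.

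- In case (a), the triangle inequality bounds the lower limit below by $2\max_I\omega_j-|\Lambda|$. This equals $D(\Lambda)$ by Lemma 4.
- In case (b), (5) bounds it below by $h((\omega_j\xi_j)_{j\in I})$. This is at least $D(\Lambda)$ by Lemma 4.
- In case (c), the measures $a_n^{-1}\sum_{I_n}R_j^n\delta_{\theta_j^n}$ converge to $\Lambda$ in total variation. So (4) gives the bound.

This proves (10) and the description in case (a). In case (b) we have shown that $D(\Lambda)^+=|\Psi(\Lambda)|\ge h\ge D(\Lambda)^+$, which is (11). ∎

## 4. The main result

We now allow $X_1$ to have any distribution. For $c_n>0$ and $v_n\in\tau_o(\mathbf M)$, put
$$W^n_t=\frac{[nt]}{c_n}\big\{\exp_o^{-1}(\mu_{[nt]})-v_n\big\}.$$
Define
$$L(r)=\mathrm E[Y\wedge r],\qquad q(r)=\frac{r\,\mathrm P(Y>r)}{L(r)}\in[0,1].$$
The function $L$ is slowly varying exactly when $q(r)\to0$. The next lemma deals with the other case, and needs no assumption on the directions of the data.

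**Lemma 6.** *Suppose that $L$ is not slowly varying and that $W^n_1$ converges in law to a non-constant limit. Then $\mathrm P(Y>r)$ is regularly varying with index $-\alpha$ for some $\alpha\in(0,1)$.*

*Proof.* Let $\mu_n'$ be the Fréchet mean of $X_{n+1},\dots,X_{2n}$, and put
$$U_n=n|\exp_o^{-1}(\mu_n)-\exp_o^{-1}(\mu'_n)|,\qquad S_k=Y_1+\dots+Y_k.$$
Then $U_n/c_n\Rightarrow U$, where $\mathrm P(U>0)>0$. By (1), $2Y_j-S_{2n}\le U_n\le S_{2n}$ for every $j\le2n$. For $y\ge s>0$ the events $\{Y_j>y,\ S_{2k}-Y_j\le s\}$, $j\le 2k$, are disjoint. Hence
$$\mathrm P(U_k>y-s)\ge2k\,\mathrm P(Y>y)\,\mathrm P(S_{2k}\le s).\tag{12}$$

*Step 1: a subordinator limit.* Let $r\to\infty$ along any sequence on which $q(r)\ge\delta>0$, and put $n=[r/(8L(r))]$. Then $n\to\infty$. Eventually
$$\delta/16\le n\mathrm P(Y>r)\le1/8,\qquad\mathrm P(S_{2n}\le r/2)\ge1/2,$$
the latter by Markov's inequality for $\sum_{i\le2n}Y_i\wedge r$. Thus (12) gives
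$$n\mathrm P(Y>y)\le\mathrm P(U_n>y/2)\qquad(y\ge r).$$
Taking $y=r$ shows that $r/c_n$ is bounded. Taking $y=xc_n$ shows that $\limsup n\mathrm P(Y>xc_n)$ tends to 0 as $x\to\infty$. Also, for all $x>0$,
$$2nL(xc_n)\le2n\{L(r)+xc_n\mathrm P(Y>r)\}\le(r+xc_n)/4.\tag{13}$$
It follows that $S_{2n}/c_n$ is tight.

Pass to a subsequence on which $r/c_n\to\gamma\ge0$ and $S_{2[nt]}/c_n$ converges to a subordinator $\zeta_t$. Let $\bar\nu$ be the tail of its Lévy measure. Then $2n\mathrm P(Y>xc_n)\to\bar\nu(x)$ at continuity points.

The function $\bar\nu$ is not identically zero. If $\gamma>0$, this follows from $n\mathrm P(Y>r)\ge\delta/16$. If $\gamma=0$ and $\bar\nu\equiv0$, then (13) with small $x$ gives $\zeta_1=0$. This would force $U=0$.

*Step 2: its Lévy measure is a power.* By a diagonal argument, assume that $U_{[n/l]}/c_n\Rightarrow U^{(l)}$ for each integer $l\ge1$. When $x+2s$ is a continuity point of $\bar\nu$, (12) gives
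$$l^{-1}\bar\nu(x+2s)\,\mathrm P(\zeta_{1/l}<s)\le\mathrm P(U^{(l)}>x)\le\mathrm P(\zeta_{1/l}>x).$$
At continuity points, $t^{-1}\mathrm P(\zeta_t>x)\to\bar\nu(x)$ as $t\downarrow0$. Hence $l\,\mathrm P(U^{(l)}>x)\to\bar\nu(x)$ there.

In particular, $U^{(l)}$ is not almost surely zero for large $l$. Since $U_{[n/l]}/c_{[n/l]}\Rightarrow U$, the variable $U^{(l)}$ has the law of $\kappa_lU$ for some $\kappa_l\in(0,\infty)$. Moreover $\kappa_l\to0$, because $U^{(l)}\to0$ in probability. Thus
$$l\,\mathrm P(U>x/\kappa_l)\to\bar\nu(x)$$
on a dense set, and the limit is finite and positive on an interval.

By the sequential criterion for regular variation [8, Section VIII.8, Lemma 3], $\mathrm P(U>x)$ is regularly varying with some index $-\alpha$, and $\bar\nu(x)=Cx^{-\alpha}$. As $\zeta$ is a subordinator, $0<\alpha<1$. Note that $\alpha$ depends only on the law of $U$.

Since $\bar\nu$ is unbounded and $2n\mathrm P(Y>r)\le1/4$, we must have $\gamma>0$. The argument applies to every subsequence, so
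$$\frac{\mathrm P(Y>xr)}{\mathrm P(Y>r)}\to x^{-\alpha}\quad\text{whenever }r\to\infty\text{ with }q(r)\text{ bounded away from }0.\tag{14}$$
By monotonicity, the convergence is locally uniform in $x>0$.

*Step 3: passage to all scales.* Fix $\delta>0$ smaller than both $\limsup q$ and $2^{1-\alpha}-1$. We have $L(2r)\le(1+q(r))L(r)$. So, for all sufficiently large $r$ with $q(r)\ge\delta$, (14) gives
$$q(2r)\ge\{2^{1-\alpha}-o(1)\}\frac{q(r)}{1+q(r)}\ge\delta.$$
By induction there is $r_0$ with $q(2^jr_0)\ge\delta$ for all $j$. Applying (14) along this sequence, with its local uniformity, proves regular variation. ∎

Define probability measures $\sigma_r$ on $\overline{\mathbf M}$ by
$$\sigma_r(g)=\frac{\mathrm E[(Y\wedge r)g(X_1)]}{L(r)}=\frac1{L(r)}\int_0^r\mathrm E[g(X_1);Y>s]\,ds.\tag{15}$$
Our standing condition is the following.

**(C)** As $r\to\infty$, $\sigma_r$ converges weakly to a regular measure $\sigma$.

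If $\mathrm E[Y]<\infty$, then (C) always holds. In that case $B_\sigma$ is a positive multiple of $\mathrm E[\rho(\cdot,X_1)^2-\rho(o,X_1)^2]$, and its minimiser is the Fréchet mean of $X_1$.

If $\mathrm E[Y]=\infty$, then $\sigma$ is carried by $\partial\mathbf M$ and does not depend on $o$. The limit exists, for example, if the law of $X_1$ given $Y>r$ converges. By Lemma 4 it is regular in cases (a) and (b).

In either situation, (C) and the minimiser $m$ of $B_\sigma$ are independent of the base point. **We now take $o=m$.** Put $A=\operatorname{Hess}_mB_\sigma$. Choose $r_n\ge1$ with $r_n=nL(r_n)$, and put $\ell_n=L(r_n)$.

Let $V_z(y)$ be minus the Euclidean gradient of $z\mapsto\frac12\rho(\exp_m(z),y)^2$. Then $V_0(y)=\exp_m^{-1}(y)$, and Lemma 1 gives a constant $C$ with
$$|V_z(y)-V_0(y)|\le C|z|\,w(y)\qquad(|z|\le1,\ y\in\mathbf M).\tag{16}$$

**Lemma 7.** *Assume (C) and that $L$ is slowly varying. Let $0<\delta<T$. Then $\max_{\delta n\le k\le Tn}\rho(\mu_k,m)\to0$ in probability. If $v_n\to0$, then, uniformly for $\delta\le t\le T$,*
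$$\frac1{c_n\ell_n}\sum_{i\le nt}V_{v_n}(X_i)=(A+o_{\mathrm P}(1))\,W_t^n.\tag{17}$$

*Proof.* We have $n\mathrm P(Y>r_n)=q(r_n)\to0$ and
$$n\mathrm E[(Y\wedge r_n)^2]=2n\int_0^{r_n}q(s)L(s)\,ds=o(r_n^2).$$
Apply Kolmogorov's inequality to $\sum(Y_i\wedge r_n)g(X_i)$, for $g$ continuous on $\overline{\mathbf M}$. It shows that
$$\frac1{k\ell_n}\sum_{i\le k}Y_i\delta_{X_i}\to\sigma$$
weakly in probability, uniformly for $k/n$ in compact subsets of $(0,\infty)$. Lemma 1 now gives the first assertion.

With $z_k=\exp_m^{-1}(\mu_k)$ we have $\sum_{i\le k}V_{z_k}(X_i)=0$. Integrating the derivative along the segment from $v_n$ to $z_k$ gives
$$\sum_{i\le k}V_{v_n}(X_i)=k\ell_nA_{n,k}(z_k-v_n).$$
Here $A_{n,k}$ is the average over that segment of the Euclidean Hessian of $(k\ell_n)^{-1}\sum_{i\le k} Y_i\,\varphi_{X_i}\circ\exp_m$. By Lemma 1, $A_{n,k}\to A$ uniformly in probability. ∎

We say that a random vector is in a *stable domain of attraction* if its i.i.d. partial sums, centred and divided by scalars $a_n>0$, converge in law to a non-constant limit. The limit is then stable, of some index $\alpha\in(0,2]$. For $\alpha<2$ this property is equivalent to regular variation of the tail of the norm, with index $-\alpha$, together with convergence of the direction given a large norm [22].

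**Theorem.** *Let $\mathbf M$ be a Hadamard manifold, assume (C), and take $o=m$.*

*(i) If $W_1^n$ converges in law to a non-constant limit for some choice of $c_n$ and $v_n$, then $\exp_m^{-1}(X_1)$ is in a stable domain of attraction.*

*Conversely, suppose that $\exp_m^{-1}(X_1)$ is in a stable domain of attraction, with index $\alpha$ and norming constants $a_n$.*

*(ii) Let $\alpha\ge1$ and $c_n=a_n/\ell_n$. If $\alpha>1$, take $v_n=0$. If $\alpha=1$, let $\exp_m(v_n)$ be the minimiser of $B_{\sigma_{a_n}}$. Then*
$$W_t^n\Rightarrow A^{-1}Z_t\quad\text{in }\mathbb D((0,\infty),\tau_m(\mathbf M)),$$
*where $Z$ is the $\alpha$-stable Lévy process obtained from the suitably centred sums $a_n^{-1}\sum_{i\le nt}\exp_m^{-1}(X_i)$.*

*(iii) Let $\alpha<1$, and normalise so that $n\mathrm P(Y>a_n)\to1$. Then the unscaled means converge as in (9). Any non-constant limit law of $W^n_1$ has an atom, and so is not stable. If (a), (b) or (c) holds, then with $c_n=a_n$ and $v_n=0$,*
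$$W_t^n\Rightarrow\Psi(\Lambda_t)\quad\text{in }\mathbb D((0,\infty),\tau_m(\mathbf M)),$$
*and $\Psi(\Lambda_1)$ is non-constant.*

*In particular, the condition in (i) is necessary and sufficient if $\mathrm E[Y]<\infty$, or if one of (a), (b) and (c) holds.*

*Proof.* (i) Suppose first that $L$ is not slowly varying. By Lemma 6, $\mathrm P(Y>r)$ is regularly varying with index $-\alpha\in(-1,0)$. Thus $L(r)\sim r\mathrm P(Y>r)/(1-\alpha)$. For positive continuous $g$, the monotone density theorem [2, Theorem 1.7.2] applied to (15) gives
$$\mathrm E[g(X_1)\mid Y>r]\to\sigma(g).$$
Hence $V_0(X_1)$ is in a stable domain of attraction.

Suppose next that $L$ is slowly varying. By Lemma 7, $\mu_n\to m$ in probability. A non-constant limit therefore requires $c_n/n\to0$, and hence $v_n\to0$. Put $a_n=c_n\ell_n$. By (17), $a_n^{-1}\sum_{i\le n}V_{v_n}(X_i)$ has a non-constant limit. It remains to replace $v_n$ by 0.

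Put $\eta_n=|V_{v_n}(X_1)-V_{v_n}(X_2)|/a_n$. The convergence criteria for triangular arrays [12, Chapter 15], applied to the symmetrised sums, give
$$\limsup_n n\mathrm E[\eta_n^2\wedge1]<\infty,\qquad\lim_{x\to\infty}\limsup_nn\mathrm P(\eta_n>x)=0.\tag{18}$$

Since $X_1$ is non-constant, there are two disjoint closed balls that each contain $V_0(X_2)$ with positive probability. Every $V_0(y)$ is at distance at least a fixed multiple of $w(y)$ from one of them. By (16), there is therefore $\varepsilon>0$ such that, for large $n$ and all $y$,
$$\mathrm P\big(|V_{v_n}(y)-V_{v_n}(X_2)|\ge\varepsilon w(y)\big)\ge\varepsilon.$$
Consequently (18) also holds with $Y/a_n$ in place of $\eta_n$.

Put $\Delta_{n,i}=\{V_{v_n}(X_i)-V_0(X_i)\}/a_n$. For $x\ge1$, (16) gives
$$n\mathrm E[|\Delta_{n,1}|^2\wedge1]\le C^2|v_n|^2x^2\,n\mathrm E[(Y/a_n)^2\wedge1]+n\mathrm P(Y>xa_n).$$
Letting $n\to\infty$ and then $x\to\infty$ shows that the left side tends to 0. By truncation and Chebyshev's inequality, $\sum_{i\le n}\Delta_{n,i}$ differs from a deterministic sequence by $o_{\mathrm P}(1)$. So $a_n^{-1}\sum_{i\le n}V_0(X_i)$, suitably centred, has a non-constant limit. This proves (i).

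(ii) For $\alpha\ge1$ the function $L$ is slowly varying. For i.i.d. arrays, convergence of the row sums implies convergence of the partial sum processes to the corresponding Lévy process [12, Theorem 16.14]. By (17), it is therefore enough to show that $v_n\to0$ and that $a_n^{-1}\sum_{i\le n}V_{v_n}(X_i)$ converges to the stable limit.

If $\alpha>1$, then $v_n=0$ and $\mathrm E[V_0(X_1)]=0$, so this is classical.

If $\alpha=1$, then $v_n\to0$ by (C) and Lemma 1. Put $\chi_{n,i}=1\wedge(a_n/Y_i)$. The definition of $v_n$ says that $\mathrm E[V_{v_n}(X_1)\chi_{n,1}]=0$. Hence
$$\frac1{a_n}\sum_{i\le n}V_{v_n}(X_i)=\frac1{a_n}\sum_{i\le n}\big\{V_0(X_i)-\mathrm E[V_0(X_1)\chi_{n,1}]\big\}+\sum_{i\le n}\big\{\Delta_{n,i}-\mathrm E[\Delta_{n,1}\chi_{n,1}]\big\}.$$
The centring in the first term differs by at most $n\mathrm P(Y>a_n)/a_n\to0$ from the standard centring with truncation function $z/(1\vee|z|)$. So the first term converges to a 1-stable law.

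The second term tends to 0 in probability. Indeed, the variance of $\sum\Delta_{n,i}\chi_{n,i}$ is at most
$$C^2|v_n|^2\,n\mathrm E[(Y/a_n)^2\wedge1]\to0,$$
and
$$\sum_{i\le n}|\Delta_{n,i}|(1-\chi_{n,i})\le C|v_n|\sum_{i\le n}\frac{Y_i}{a_n}1_{\{Y_i>a_n\}}=o_{\mathrm P}(1).$$

(iii) The law of $X_1$ given $Y>r$ converges, and by (15) its limit is $\sigma$. The Proposition gives both convergence statements. By (7), $\Psi(\Lambda_1)$ is non-constant.

By (7) and (9), $\mu_n$ lies in a fixed ball with probability bounded away from 0, and it also escapes to infinity with positive limiting probability. If $W_1^n$ converges, tightness therefore forces $c_n/n\to\infty$. The image of that ball under the normalisation then has diameter tending to 0, so the limit has an atom. Non-constant stable laws have no atoms. ∎

When $\mathrm E[Y]<\infty$ we have $\ell_nA\to\mathrm E[H_{m,X_1}]$, so the linear transformation in (ii) is the one found in [16]. When $\mathrm E[Y]=\infty$, $\ell_n$ diverges and the rate itself changes. For example, take hyperbolic space of curvature $-1$, with $X_1$ isotropic about $m$ and $\mathrm P(\rho(m,X_1)>r)\sim1/r$. Then $A=(1-1/d)I$ and $\ell_n\sim\log n$, so
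$$t\log n\cdot\exp_m^{-1}(\mu_{[nt]})\Rightarrow\frac d{d-1}Z_t,$$
where $Z$ is an isotropic Cauchy process. The Euclidean means of the vectors $\exp^{-1}_m(X_i)$ do not concentrate at all.

For $\alpha<1$ in case (a), the law (8) of the escape distance and the escape probability $\sin(\pi\alpha)/(\pi\alpha)$ depend on neither the manifold nor $\sigma$.

In higher rank the geometry remains visible. For positive definite $N\times N$ matrices of determinant one, (11) is the least norm of a sum of symmetric matrices with prescribed spectra. For finitely many summands, the possible spectra of such sums are described by Horn's inequalities [9]. Suppose, for instance, that $\log X_1=R(\theta\theta^\top-I/N)$, where $R\ge0$ has a regularly varying tail of index $-\alpha$ and the independent unit vector $\theta$ has a density. By the Schur–Horn theorem and the continuity of $h$, (11) almost surely vanishes exactly when $\max_{t_j\le t}\omega_j\le|\Lambda_t|/N$. The escape probability is then the probability that the largest Poisson–Dirichlet $(\alpha,0)$ weight exceeds $1/N$.

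Two situations are not covered. When the first moment is infinite, (C) excludes, for example, Euclidean factors and tails concentrated at the two ends of one geodesic, although Lemma 6 still applies. For $\alpha<1$ outside cases (a)–(c), we have proved the unscaled limit (9) but not the existence of a rescaled one.
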